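\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fin}{\hfill\ensuremath{\blacksquare}}

\begin{document}

\title{\textbf{Time- and Sensor-Uniform Grid Based Filtering:}\\
\textbf{An Exact Criterion \& A Dimension Gap}}
\author{Claude}
\date{Autonomous unpublished manuscript}
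\maketitle

\begin{abstract}
The transition matrix of a grid based filter is computed from the signal alone. We determine when one such matrix serves every sensor over an unlimited horizon. The signal is Markov, with a kernel that is continuous in total variation, a geometric drift condition (automatic on compact spaces), and finite mutual information between consecutive states. Sensors may have any dimension and may be noiseless or adaptive. Likelihoods are averaged over cells, and errors are measured in expectation. We prove that the marginal quantization filter is asymptotically optimal in the long run, uniformly over sensors and from every initial law with bounded stationary density, if and only if the kernel is not \textit{shy}. Shyness is a convexity condition, saying that two beliefs can be kept apart forever by observations that do not distinguish them. For stationary signals on compact spaces that are not shy, the Hellinger error is at all times bounded by a constant times the square root of the mutual information lost in quantization. The cost of this uniformity depends sharply on the dimension. For a Gaussian autoregression with relaxation time $\tau$, a number of cells polynomial in $\tau$ suffices in dimension one. In dimension two or more, a product grid needs exponentially many cells, whatever its transition matrix; with bounded noise and large $\tau$, no product grid suffices. Finally, for stationary signals on a cube with bounded, lower semicontinuous transition densities, and injective Lipschitz sensors in Gaussian noise, the usual marginal filter with likelihoods at cell centers converges uniformly in time and in the number of readings.
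\end{abstract}

\textbf{Keywords.} Nonlinear Filtering, Grid Based Filtering, Marginal Quantization, Filter Stability, Adaptive Sensing, Shy Couplings.

\section{Introduction}

The optimal filter of a partially observed Markov process is a recursion on probability measures, and it can rarely be computed exactly. A grid based filter divides the state space into cells and runs the linear recursion $\bE_t=\bL_t\bP\bE_{t-1}$ instead. The matrix $\bP$ describes the signal and is prepared offline. The sensor enters only through the diagonal likelihood matrix $\bL_t$. Sensors can therefore be added, moved or steered without changing $\bP$. Whether the \textit{accuracy} of the filter survives such changes is a separate question.

Kalogerias and Petropulu \cite{KP} study two choices of $\bP$, given by the \textit{marginal} and the \textit{Markovian} quantization of the state. They prove convergence to the optimal filter for a fixed conditionally Gaussian sensor and a fixed horizon. In a scalar experiment they find that the error does not grow with the number $N$ of readings, and they point out that their theory does not account for this. Uniformity in time is also left open, as noted in their application to mobile sensor networks \cite{KPchannel}. The strongest guarantee suggested by these two questions is a single bound, valid at all times and for all sensors.

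This paper identifies the signals for which such a guarantee holds. Our standing hypotheses are continuity of the kernel in total variation, geometric drift, and finite mutual information. Sensors may depend on their past outputs. Except in item 3 below, the likelihood of a cell is the stationary average of the likelihood over that cell. The results are as follows.

\textbf{1)} We define \textit{shy} kernels (Definition \ref{def:shy}) and prove a dichotomy (Theorem \ref{thm:main}). If the kernel is not shy, the optimal filter forgets initial laws of bounded stationary density at an exponential rate independent of the sensor, and in stationarity the marginal filter converges uniformly in time and in the sensor. This covers continuous nonlinear autoregressions with geometric drift and nondegenerate Gaussian noise, in every dimension. If the kernel is shy, then for some sensor no estimator is accurate for all such initial laws.

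\textbf{2)} We exhibit a gap between dimensions one and two (Theorems \ref{thm:scalar} and \ref{thm:gap}). Ergodic aperiodic scalar autoregressions, with monotone dynamics and noise filling a bounded interval, are not shy. For two independent copies of a slow linear one, \textit{every} filter on a product grid fails for some adaptive sensor. With Gaussian noise, the number of cells required is polynomial in the relaxation time for one copy, and exponential (on product grids) for two.

\textbf{3)} We prove the uniformity in $N$ observed in \cite{KP}, together with uniformity in time, for the unmodified marginal filter (Theorem \ref{thm:center}). This needs a stationary signal on a cube with a bounded, lower semicontinuous density, and an injective Lipschitz sensor in Gaussian noise. It needs no ergodicity.

\textbf{4)} For a planar linear contraction we compute the exact threshold for shyness. We show that a fixed smooth sensor can destroy uniformity, and that the marginal filter can be uniformly optimal when the Markovian filter is not (Theorem \ref{thm:plane}).

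\subsection*{Relation to the Literature}

Finite horizon rates for quantization filters appear in \cite{PP,PS}. Classical time-uniform bounds rest on two-sided mixing conditions \cite{DG,LO}. Beyond mixing, van Handel \cite{vH} obtains time average consistency for a fixed nondegenerate sensor, and Del Moral and Gerber \cite{DMG} obtain pathwise perturbation bounds in which the likelihood provides confinement. These last two results depend on the sensor.

The closest predecessor of Theorem \ref{thm:main} is due to Boyen and Koller \cite{BK}. They show that relative entropy contracts, whatever the sensor, if all transition laws overlap uniformly, and they deduce time-uniform approximation bounds. Other sufficient conditions of overlap or density type are given in \cite{CL,MY,GACM}. Uniform overlap fails for Gaussian autoregressions on $\R^M$ and for slow autoregressions with bounded noise. Some condition beyond ergodicity is needed, by Kaijser's example \cite{Kaijser}. For a \textit{fixed} sensor and a finite or countable state space, exact criteria for unique ergodicity or stability of the filter are known \cite{CvH,Mehta}. Our criterion concerns the kernel alone.

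We borrow several ideas. Lost mutual information as the cost of aggregating a chain is from \cite{DMM}. Variances serve as Lyapunov functions for filters in the work of Kim and Mehta; see \cite{Mehta}. We use a conditional \textit{standard deviation}, written as the square root of a Gram determinant. This is modeled on the use of exterior products for quantum trajectories without dark subspaces \cite{BFPP}. The drift condition is incorporated as in \cite{HM}, and errors are telescoped as in \cite{DG}. The term ``shy'' comes from \cite{BBC}; see also \cite{AHMWW}. Those papers couple points, whereas we couple beliefs.

Section \ref{sec:model} formulates the problem, and Section \ref{sec:shy} introduces shy kernels. Section \ref{sec:main} contains the general theorems and Section \ref{sec:ex} treats autoregressions. Section \ref{sec:con} concludes. All proofs are in the Appendices.

\textit{Notation}: For probability measures, $\|\alpha-\beta\|\in[0,1]$ is the total variation distance, and $H(\alpha,\beta)$ is the ${\cal L}_2$ distance between the square roots of their densities. Thus $\|\alpha-\beta\|\le H(\alpha,\beta)\le\sqrt2$. We write $\alpha(f)=\int f\,d\alpha$, $K(x)=K(x,\cdot)$ and $Y^t=(Y_1,\dots,Y_t)$. The conditional standard deviation is $\sd(\cdot\,|\,\cdot)$, and $|\cdot|$ is the Euclidean norm. Spaces of probability measures carry the weak topology. The positive constants $c,C$ may change from line to line.

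\section{System Model \& Problem Formulation}\label{sec:model}

\subsection{System Model \& Technical Assumptions}

Let $X_t\in\R^M$, $t\ge0$, be Markov with kernel $K$ and an invariant law $\pi$, and let $\Z$ be the support of $\pi$.

\medskip
\noindent\textbf{Assumption 1: (Signal)} The map $x\mapsto K(x)$ is continuous in total variation on $\Z$. There are a continuous $U:\Z\to[0,\infty)$ with compact sublevel sets, $\gamma\in[0,1)$ and $b\ge1$ such that $KU\le\gamma U+b$. In stationarity, $I(X_0;X_1)<\infty$.
\medskip

A $\pi$-null set is $K(x)$-null for $\pi$-almost every $x$. By continuity, $K(x)\ll\pi$ for \textit{every} $x\in\Z$, so we regard $K$ as a kernel on $\Z$. By Skorokhod's representation, $\alpha\mapsto\alpha K$ is continuous from the weak topology to total variation. The drift condition gives $\pi(U)\le b/(1-\gamma)$. If $\Z$ is compact we take $U=0$; a bounded transition density then implies $I(X_0;X_1)<\infty$.

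\begin{defn}
\textbf{(Sensors)} A \textit{sensor} $G$ is a sequence of Markov kernels $G_t(x,y^{t-1};dy_t)$, $t\ge1$, into standard Borel spaces. The law of $Y_t$ given $X_0,\dots,X_t$ and $Y^{t-1}$ is $G_t(X_t,Y^{t-1};\cdot)$.
\end{defn}

This includes the sensors of \cite{KP}, in every dimension. Fixing the first $s$ outputs of a sensor and shifting time by $s$ gives another sensor, which we call a \textit{continuation} of it. We write $\PP_\alpha,\E_\alpha$ when $X_0\sim\alpha$. The optimal filter is $\mu_t^\alpha=\PP_\alpha(X_t\in\cdot\,|\,Y^t)$, and $\mu_t=\mu_t^\pi$.

\subsection{The Marginal Filter \& Problem Formulation}

For each $L$, partition $\Z$ into finitely many Borel cells $\Z_i$. For cells of positive mass, let $\pi_i=\pi(\cdot\,|\,\Z_i)$.

\medskip
\noindent\textbf{Assumption 2: (Grids)} The largest diameter of a cell meeting any given compact set tends to zero as $L\to\infty$. Moreover, $\pi_i(U)\le U(x)+1$ for all $x\in\Z_i$, whenever $\pi(\Z_i)>0$.
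\medskip

Uniform grids on a compact space qualify. Suitable grids also exist whenever $\pi(e^{2U})<\infty$. Indeed, $\pi((U-u)^+)\le\pi(U>u)$ then holds for arbitrarily large $u$, since otherwise the left side would decay no faster than $e^{-u}$. One takes $\{U>u\}$ as one cell and divides the rest finely.

The marginal transition matrix and its lift to $\Z$ are
\[
\bP(i,j)=(\pi_jK)(\Z_i),\qquad K_L(x)=\sum_i\bP(i,j)\,\pi_i\quad(x\in\Z_j).
\]
On null cells put $K_L=K$. The \textit{marginal filter} $\nu_t^L$ is the filter of the model with kernel $K_L$, initial law $\pi$ and sensor $G$, evaluated at the true observations. Its cell probabilities are proportional to
\begin{equation}\label{eq:rec}
\bE_t=\bL_t\bP\bE_{t-1},\qquad \bE_0(i)=\pi(\Z_i),
\end{equation}
where $\bL_t(i,i)$ is the density at $Y_t$ of $\int\pi_i(dx)G_t(x,Y^{t-1};\cdot)$, relative to a measure dominating these finitely many laws. Given reconstruction points $\boldsymbol{x}_i$, the state estimate is $\widehat X_t^L=\sum_i\boldsymbol{x}_i\bE_t(i)/\|\bE_t\|_1$. This is the marginal filter of \cite{KP}, except that the likelihood is averaged over each cell instead of being evaluated at its center. Averaging is needed for arbitrary sensors, which may vary on scales finer than the grid.

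Let $i_t$ be the index of the cell containing $X_t$. Define, in stationarity,
\[
\Delta_L=I(X_0;X_1)-I(i_0;i_1),\qquad
\omega(\Delta)=\inf_{u\ge0}\big[(1+u)\Delta+\pi((U-u)^+)\big]^{1/2}.
\]
Then $\omega(\Delta)\to0$ as $\Delta\to0$. We have $\omega(\Delta)=\sqrt\Delta$ when $U=0$, and $\omega(\Delta)=O(\sqrt{\Delta\log(1/\Delta)})$ when $\pi(e^{2U})<\infty$.

\begin{lem}\label{lem:grid}
\textbf{\textup{(The Marginal Kernel)}} Under Assumptions 1 and 2, $\pi K_L=\pi$ and $K_LU\le\gamma U+b+2$. Also, $\|K(x)-K_L(x)\|\to0$ uniformly on compact sets, and
\[
\E_\pi\log\frac{dK(X_0)}{dK_L(X_0)}(X_1)=\Delta_L\longrightarrow0 .
\]
\end{lem}
\begin{proof}See Appendix A.\end{proof}

In particular, on finite horizons $\PP_\pi$ is absolutely continuous with respect to the grid model, so $\nu_t^L$ is almost surely well defined. We seek to characterize the following property.

\begin{defn}
\textbf{(Uniform Optimality)} The marginal filter is \textit{uniformly optimal} if, for every initial law $\alpha$ with $d\alpha/d\pi$ bounded,
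\[
\lim_{L\to\infty}\ \limsup_{t\to\infty}\ \sup_G\ \E_\alpha H(\mu_t^\alpha,\nu_t^L)=0 .
\]
\end{defn}

\section{Shy Kernels}\label{sec:shy}

An observation splits a predicted belief into posteriors that average back to it. Two hypotheses are indistinguishable if their predictions are split with the same weights. The following definition asks whether this can go on forever while the beliefs stay disjoint.

\begin{defn}\label{def:shy}
\textbf{(Shyness)} The kernel $K$ is \textit{shy} if there is a nonempty closed set ${\cal S}$ of pairs of probability measures on $\Z$ such that every $(\alpha,\beta)\in{\cal S}$ satisfies
\begin{equation}\label{eq:shy}
\alpha K\perp\beta K\qquad\text{and}\qquad(\alpha K,\beta K)=\int_{\cal S}(\alpha',\beta')\,\Gamma(d\alpha',d\beta')
\end{equation}
for some probability measure $\Gamma$ on ${\cal S}$.
\end{defn}

Denoting marginals by superscripts, define the \textit{defect}
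\[
d_n(\alpha,\beta;K,G)=\big\|\PP_\alpha^{Y^n}-\PP_\beta^{Y^n}\big\|+1-\big\|\PP_\alpha^{Y^n,X_n}-\PP_\beta^{Y^n,X_n}\big\|,\qquad n\ge1,
\]
and put $d_n(\alpha,\beta)=\inf_Gd_n(\alpha,\beta;K,G)$. The defect is small when the observations say little about the initial law, although the observations and the final state together identify it. By data processing, it is nondecreasing in $n$.

\begin{lem}\label{lem:defect}
\textbf{\textup{(Shyness \& the Defect)}} Let Assumption 1 hold. If $K$ is shy, there are $\alpha,\beta,G$ with $d_n(\alpha,\beta;K,G)=0$ for all $n$. If $K$ is not shy, then for every $R<\infty$ there are $n$ and $\delta>0$ such that $d_n(\alpha,\beta)\ge\delta$ whenever $\alpha(U),\beta(U)\le R$.
\end{lem}

\begin{lem}\label{lem:couple}
\textbf{\textup{(A Coupling Test)}} For all $\alpha,\beta,G,n$, there is a coupling of two $K$-chains $X,X'$, started from $\alpha,\beta$, such that
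\[
\E\big[1-\|K(X_t)-K(X'_t)\|\big]\le d_n(\alpha,\beta;K,G),\qquad0\le t<n .
\]
\end{lem}
\begin{proof}[Proof of Lemmata \ref{lem:defect} and \ref{lem:couple}]See Appendix B.\end{proof}

\section{Grid Based Filtering: Stability \& Uniform Optimality}\label{sec:main}

The main step converts a positive defect into a linear contraction. The contracted quantity is the \textit{first} moment of a conditional standard deviation.

\begin{lem}\label{lem:contract}
\textbf{\textup{(Contraction)}} Let a kernel $\widetilde K$ satisfy $\widetilde KU\le\gamma U+b$, with $\gamma\in[0,1)$ and $b\ge1$, and put $R=32b/(1-\gamma)^2$. Suppose that
\[
d_n(\alpha,\beta;\widetilde K,G')\ge\delta>0\qquad\text{whenever }\alpha(U),\beta(U)\le R,
\]
for $G'=\widetilde G$ and all continuations of $\widetilde G$. In the model $(\widetilde K,\widetilde G)$ with any initial law $\sigma$, let $\psi_t=\E[\varphi(X_0)\,|\,Y^t,X_t]$. Then
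\begin{equation}\label{eq:contract}
\E\sd(\psi_t\,|\,Y^t)\le4\rho^t\big[\sigma(1+U)\,\sigma((1+U)\varphi^2)\big]^{1/2},\qquad t\ge0,
\end{equation}
whenever the right side is finite. Here $\rho=(1-c\delta^4/R)^{1/n}\ge1/2$, and $c$ is an absolute constant.
\end{lem}
\begin{proof}See Appendix C.\end{proof}

Inequality \eqref{eq:contract} will be applied under the law of the grid model. The next lemma transfers it to the true law.

\begin{lem}\label{lem:compare}
\textbf{\textup{(Comparison of Filters)}} Let $(\widetilde K,\widetilde G)$ be as in Lemma \ref{lem:contract}, with $\pi\widetilde K=\pi$, and let $\nu_t$ be its filter started from $\pi$. Suppose that either $\widetilde G=G$, or neither sensor depends on time or on past outputs. Let $\Delta<\infty$ be the relative entropy of the true stationary law of $(X_0,X_1,Y_1)$ with respect to its law under $(\widetilde K,\widetilde G)$. Then, with $C$ absolute,
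\[
\sup_t\E_\pi H(\mu_t,\nu_t)\le\frac{C(1+\pi(U))}{(1-\rho)^2}\,\omega(\Delta).
\]
\end{lem}
\begin{proof}See Appendix D.\end{proof}

\begin{thm}\label{thm:main}
\textbf{\textup{(The Dichotomy)}} Under Assumptions 1 and 2, the marginal filter is uniformly optimal if and only if $K$ is not shy. More precisely:
\begin{itemize}
\item[(a)] If $K$ is not shy, there are $C,L_0<\infty$ and $\rho<1$ such that, for all $L\ge L_0$, all sensors, all $t\ge1$ and all initial laws $\alpha\le q\pi$,
\[
\E_\pi H(\mu_t,\nu_t^L)\le C\omega(\Delta_L)\qquad\text{and}\qquad\E_\alpha H(\mu_t^\alpha,\mu_t)\le Cq\rho^t .
\]
\item[(b)] If $K$ is shy, there are a sensor and two laws $\alpha_\pm$ with bounded $\pi$-densities such that, for every $t\ge1$ and every probability measure $\nu_t$ computed from $Y^t$,
\[
\max_\pm\E_{\alpha_\pm}\|\mu_t^{\alpha_\pm}-\nu_t\|\ge2/5 .
\]
There are also a sensor and $c>0$ such that $\liminf_t\E_\pi\|\mu_t-\nu_t\|\ge c$ whenever $\nu_t$ is obtained from \eqref{eq:rec}, on any grid, with any strictly positive stochastic matrix in place of $\bP$.
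\end{itemize}
\end{thm}
\begin{proof}See Appendix E.\end{proof}

\begin{rem}
A sensor that reveals $X_{t-1}$ and is silent at time $t$ produces the error $\int H(K(x),K_L(x))\,\pi(dx)$. For compact $\Z$, the worst stationary error over all times and sensors in (a) thus lies between this one-step error and $C\sqrt{\Delta_L}$. The upper bound passes to $\E_\pi|\widehat X_t^L-\E_\pi[X_t|Y^t]|$ after adding the largest cell diameter.\fin
\end{rem}

\begin{rem}
Let $X_t=h(X_{t-1})+W_t$ in $\R^M$, where $h$ is continuous, $|h(x)|\le\gamma|x|+C$ with $\gamma<1$, and $W_t$ is nondegenerate Gaussian white noise. Assumption 1 holds with $U(x)=|x|$, and $\pi(e^{2U})<\infty$. All the laws $\alpha K$ are equivalent, so $K$ is not shy and (a) applies. Theorem \ref{thm:gap} will show that the constant can nevertheless be very large.\fin
\end{rem}

For sensors that identify the state, neither cell averaging nor the absence of shyness is required.

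\begin{thm}\label{thm:center}
\textbf{\textup{(Uniformity in the Number of Readings)}} Let $K$ be a kernel on a cube, continuous in total variation, with a bounded, jointly lower semicontinuous density $\kappa(x'|x)$. Let $X_0\sim\pi$. Let $Y_t$ consist of $N$ readings of $\mm(X_t)$ in independent standard Gaussian noises, where $\mm$ is an injective Lipschitz map from the cube to a Euclidean space. On the uniform grid with $L$ cells per axis, run \eqref{eq:rec} with the marginal matrix, with likelihoods and reconstruction points taken at the cell centers. Then
\[
\lim_{L\to\infty}\ \sup_{N\ge1}\ \sup_{t\ge1}\ \E_\pi\big|\widehat X_t^L-\E_\pi[X_t|Y^t]\big|=0 .
\]
\end{thm}
\begin{proof}See Appendix F.\end{proof}

This includes the model simulated in \cite{KP} (hyperbolic tangent dynamics, truncated Gaussian noise and a cubic sensor), started in stationarity.

\section{Analytical Examples \& The Dimension Gap}\label{sec:ex}

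Throughout this section the $W_t$ are independent and identically distributed. We say that a scalar noise \textit{fills} $[-w,w]$ if it has a bounded density that is positive on $(-w,w)$ and zero elsewhere.

\subsection{Autoregressions}

\begin{thm}\label{thm:scalar}
\textbf{\textup{(Monotone Scalar Dynamics)}} Let $X_t=h(X_{t-1})+W_t\in\R$, where $h$ is continuous and monotone, $W_t$ fills $[-w,w]$, and $\pi$ has compact support. Then the marginal filter on uniform grids is uniformly optimal if and only if $\pi$ is ergodic for $K^2$. In particular, this holds for $h(x)=\lambda x$, for every $|\lambda|<1$.
\end{thm}
\begin{proof}See Appendix G.\end{proof}

On a line, two trajectories that stay apart cannot exchange their order. In the plane they can, and an adaptive sensor can exploit this. A \textit{product grid of resolution $L$} divides each axis into at most $L$ intervals. A \textit{grid estimator} at time $t$ is any measurable function of the cell averaged likelihoods $\bL_1,\dots,\bL_t$. This includes \eqref{eq:rec} with arbitrary transition matrix, initialization and reconstruction points.

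\begin{thm}\label{thm:gap}
\textbf{\textup{(The Dimension Gap)}} Let $X_t=\lambda X_{t-1}+W_t\in\R^M$ be stationary, with independent, identically distributed noise coordinates and $0<\lambda<1$. Put $\tau=1/(1-\lambda)$, and let $\mathrm{err}_t=\E|\widehat X_t-\E[X_t|Y^t]|$ for an estimator $\widehat X_t$.
\begin{itemize}
\item[(a)] Let $M=1$ and let the noise be standard Gaussian. For $0<\epsilon\le1/2$, there is a grid of at most $(\tau/\epsilon)^C$ intervals whose marginal filter has $\mathrm{err}_t\le\epsilon$ and expected Hellinger error at most $\epsilon$, for all $t$ and all sensors.
\item[(b)] Let $M\ge2$, let the noise be standard Gaussian, and let $\tau\ge C$. For every product grid of resolution $L\le e^{c\tau}$, there are a finite valued adaptive sensor and a time $t$ for which every grid estimator has $\mathrm{err}_t\ge c\sqrt\tau$.
\item[(c)] Let $M\ge2$, let each noise coordinate fill $[-1,1]$, and let $\tau$ exceed a constant depending on the noise law. For every product grid there is a finite valued adaptive sensor for which all grid estimators have $\limsup_t\mathrm{err}_t\ge2$. In particular, $K$ is shy.
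\end{itemize}
The constants $c,C$ are absolute.
\end{thm}
\begin{proof}See Appendix H.\end{proof}

The error in (b) is of the same order as the stationary standard deviation of a coordinate.

\subsection{Marginal Versus Markovian Quantization}

Consider the planar contraction
\begin{equation}\label{eq:ma}
X_t^1=W_t^1,\qquad X_t^2=\tfrac12X_{t-1}^1+W_t^2,
\end{equation}
where $W_t^1$ fills $[-1,1]$ and, independently, $W_t^2$ is uniform on $[-a,a]$, with $0<a<1/2$. Let $\ell$ be the length of the shortest interval containing $W_t^1$ with probability $1/2$. Thus $\ell=1$ for uniform noise and $\ell<1$ for truncated Gaussian noise. We use the uniform $L\times L$ grid on $[-1,1]^2$, with centers $\boldsymbol{x}_j$. The \textit{Markovian filter} of \cite{KP} uses the matrix whose $(i,j)$ entry is the $K(\boldsymbol{x}_j)$-probability of cell $i$.

\begin{thm}\label{thm:plane}
\textbf{\textup{(An Exact Threshold)}} Consider the stationary signal \eqref{eq:ma}.
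\begin{itemize}
\item[(a)] The kernel is shy if and only if $4a\le\ell$.
\item[(b)] Let $W_t^1$ be uniform and $4a<1$. Take $N$ readings of
\[
\mm(x)=\big(e^{2\pi\mathrm{i}x^1},e^{\pi\mathrm{i}(x^1+2x^2)}\big)\in\R^4
\]
in independent standard Gaussian noises. For all large $L$, the cell averaged marginal filter satisfies $\sup_{N,t}\mathrm{err}_t\ge1/2-1/L$.
\item[(c)] Let $\ell<4a<1$. The marginal filter is uniformly optimal. For infinitely many $L$, however, the expected total variation distance between the cell probabilities of the Markovian and optimal filters has supremum $1$ over times and sensors. Nonadaptive sensors depending only on the current cell suffice for this.
\end{itemize}
\end{thm}
\begin{proof}See Appendix I.\end{proof}

\section{Conclusion}\label{sec:con}

Under Assumptions 1 and 2, shyness is the only obstruction to uniform optimality of the cell averaged marginal filter. When the initial law is not known, it obstructs every other estimator as well. Uniformity over all adaptive sensors is cheap for scalar Gaussian autoregressions, but on product grids it is exponentially expensive already in the plane. For injective sensors, the uniformity in the number of readings seen in \cite{KP} holds in every dimension, under the hypotheses of Theorem \ref{thm:center}. The necessity part of Theorem \ref{thm:main} and the lower bounds of Theorem \ref{thm:gap} use adaptive sensors. We have not characterized uniformity over nonadaptive sensors alone.

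\section*{Appendix A: Proof of Lemma \ref{lem:grid}}

Invariance is immediate. For $x$ in a cell $\Z_j$ of positive mass, two applications of Assumption 2 give
\[
K_LU(x)\le\pi_jK(U+1)\le\gamma(U(x)+1)+b+1 .
\]
The $\pi$-density of $K_L(x)$ is the conditional expectation, given the partition, of the density of $\pi_jK$. On compact sets, $\|\pi_jK-K(x)\|\to0$ uniformly. The conditional expectations are contractions of ${\cal L}_1(\pi)$ and converge to the identity on compactly supported continuous functions. They therefore converge uniformly on compact subsets of ${\cal L}_1(\pi)$. The densities of $K(x)$, for $x$ in a compact set, form such a subset. This proves the local uniform convergence.

Let $p,p_L$ be the transition densities of $K,K_L$ relative to $\pi$. Then $p_L$ is the $\pi\otimes\pi$-average of $p$ over each pair of cells. Hence $p=0$ almost everywhere on $\{p_L=0\}$, and $\E_\pi\log p=I(X_0;X_1)$, $\E_\pi\log p_L=I(i_0;i_1)$. Finally, $\Delta_L\to0$ by data processing and weak lower semicontinuity of mutual information.\fin

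\section*{Appendix B: Proof of Lemmata \ref{lem:defect} and \ref{lem:couple}}

Suppose that $K$ is shy. The admissible measures $\Gamma$ in \eqref{eq:shy} form nonempty compact sets, with closed graph over ${\cal S}$, so we can select $\Gamma$ measurably. Fix any $Y_0\in{\cal S}$. The sensor has outputs in ${\cal S}$. If $Y_{t-1}=(\alpha,\beta)$, let $G_t$ be the conditional law of $(\alpha',\beta')$ given $x$ under
\[
\Gamma(d\alpha',d\beta')\,\tfrac12(\alpha'+\beta')(dx).
\]
Choose $F$ with $\alpha K(F)=1$ and $\beta K(F)=0$. Then $\alpha'(F)=1$ and $\beta'(F)=0$, $\Gamma$-almost surely. Restricting the displayed law to $x\in F$ shows that $\alpha K$ followed by $G_t$ has joint law $\Gamma(d\alpha',d\beta')\alpha'(dx)$. The same holds for $\beta$. By induction, starting from either component of $Y_0$, the outputs form the Markov chain with transitions $\Gamma$, and the filter is the corresponding component of $Y_t$. The two components are mutually singular, so every defect vanishes.

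For the second assertion, note that for each sensor
\begin{equation}\label{eq:lip}
|d_n(\alpha,\beta;K,G)-d_n(\alpha',\beta';K,G)|\le2\|\alpha K-\alpha'K\|+2\|\beta K-\beta'K\| .
\end{equation}
Thus $d_n(\alpha,\beta)$ is weakly continuous. The set $\{\alpha(U),\beta(U)\le R\}$ is compact. If the asserted bound fails, the nested zero sets of the $d_n$ all meet it. The closed set ${\cal S}=\{d_n=0\text{ for all }n\}$ is then nonempty. We show that it satisfies \eqref{eq:shy}.

Take $(\alpha,\beta)\in{\cal S}$ and sensors $G^n$ with $d_{n+1}(\alpha,\beta;K,G^n)\le1/n$. Data processing gives $\|\alpha K-\beta K\|\ge1-1/n$, so $\alpha K\perp\beta K$. Fix versions of $\mu_1^\alpha,\mu_1^\beta$, and let $\Gamma_n$ be their joint law under $\PP_\alpha$. Modify $\PP_\beta$ by giving $Y_1$ its $\PP_\alpha$-law and keeping the conditional law of everything else. This changes $\PP_\beta$ by at most $1/n$. For two laws with the same $Y_1$-marginal, total variation is the mean conditional total variation. Consequently,
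\[
\int d_n\,d\Gamma_n\le3/n,\qquad\int\alpha'\,d\Gamma_n=\alpha K,\qquad\Big\|\int\beta'\,d\Gamma_n-\beta K\Big\|\le1/n .
\]
The barycenters are tight, so the $\Gamma_n$ are tight. Any limit point $\Gamma$ has barycenter $(\alpha K,\beta K)$. Continuity and monotonicity of the defects give $\int d_m\,d\Gamma=0$ for every $m$. Hence $\Gamma({\cal S})=1$, and $K$ is shy. This proves Lemma \ref{lem:defect}.

For Lemma \ref{lem:couple}, couple the two observation strings maximally, and sample each path given its own string. Fix $t<n$, and choose sets $F(y^t)$ attaining the total variation distance between the two laws of $(Y^t,X_{t+1})$. When the strings agree,
\[
1-\|K(X_t)-K(X'_t)\|\le K(X_t,F^c)+K(X'_t,F).
\]
Taking expectations bounds the left side of the claim by
\[
\|\PP_\alpha^{Y^n}-\PP_\beta^{Y^n}\|+1-\|\PP_\alpha^{Y^t,X_{t+1}}-\PP_\beta^{Y^t,X_{t+1}}\|,
\]
which is at most $d_n(\alpha,\beta;K,G)$ by data processing.\fin

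\section*{Appendix C: Proof of Lemma \ref{lem:contract}}

Put $b'=b/(1-\gamma)$ and $R_0=R/4=8b'/(1-\gamma)$. Then $\widetilde K^jU\le\gamma U+b'$ for $j\ge1$. We write $\varphi$ also for $\varphi(X_0)$.

\medskip\noindent\textbf{1. A local estimate.} Suppose that $\sigma(\varphi)=0$, $\sigma(\varphi^2)=1$ and $\sigma(U(1+\varphi^2))\le R_0$. We claim that $s=\sd(\psi_n|Y^n)$ satisfies
\begin{equation}\label{eq:local}
\E s\le1-\delta^2/512 .
\end{equation}
By orthogonality,
\[
1=\E(\varphi-\psi_n)^2+\E\big(\E[\varphi|Y^n]\big)^2+\E s^2 .
\]
Write $\E s=1-\epsilon^2/2$, with $0\le\epsilon\le\sqrt2$. Then $\E s^2\ge1-\epsilon^2$. It follows that $\varphi-\psi_n$, $\E[\varphi|Y^n]$ and $s-1$ each have ${\cal L}_2$ norm at most $\epsilon$. Therefore $\E|\varphi^2-\psi_n^2|\le2\epsilon$. Since $\E[\varphi^2|Y^n]\ge s^2$, we also have
\[
\E\big|\E[\varphi^2|Y^n]-1\big|\le(1-\E s^2)+\E|s^2-1|\le\epsilon^2+2\epsilon\le4\epsilon .
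\]
Thus both $\chi=\varphi$ and $\chi=\varphi^2-1$ have mean zero and satisfy
\[
\E\big|\E[\chi|Y^n]\big|\le4\epsilon,\qquad\E\big|\chi-\E[\chi|Y^n,X_n]\big|\le4\epsilon .
\]
Because $|\varphi|+|\varphi^2-1|\ge1$, one of the two has $\E|\chi|\ge1/2$. For that choice, let $\alpha,\beta$ be the normalizations of $\chi^+\sigma,\chi^-\sigma$. Since $|\chi|\le1+\varphi^2$, their $U$-moments are at most $4R_0=R$. Hence
\[
\delta\le d_n(\alpha,\beta;\widetilde K,\widetilde G)
=\frac{\E|\E[\chi|Y^n]|}{\E|\chi|}+1-\frac{\E|\E[\chi|Y^n,X_n]|}{\E|\chi|}\le16\epsilon,
\]
which is \eqref{eq:local}.

\medskip\noindent\textbf{2. A weighted determinant.} For $f\ge0$, define the Gram matrix
\[
A_t(f)=\E\left[f(X_t)\begin{pmatrix}1&\psi_t\\ \psi_t&\psi_t^2\end{pmatrix}\,\middle|\,Y^t\right].
\]
Conditional Jensen's inequality gives $\E A_t(f)\preceq A_0(\widetilde K^tf)$. Let $\theta=c_0\delta^4/R_0$, where $c_0$ is a small absolute constant, and put
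\[
D_t=\sqrt{\det A_t(1+\theta U)}\ \ge\ \sqrt{\det A_t(1)}=\sd(\psi_t|Y^t).
\]
We claim that $\E D_n\le(1-\theta/2)D_0$. Adding a constant to $\varphi$ changes neither side, and both sides are homogeneous in $\varphi$. So we may assume $A_0(1)={\bf I}$; constant $\varphi$ is trivial. Let $B=A_0(U)$.

Suppose first that $\tr B>R_0$. The function $\sqrt{\det}$ is increasing and concave on positive semidefinite $2\times2$ matrices. If $b_1\ge b_2\ge0$ are the eigenvalues of $B$, then $b_1\ge R_0/2$, and
\[
\frac{(\E D_n)^2}{D_0^2}\le\prod_{i=1}^2\frac{1+\theta b'+\theta\gamma b_i}{1+\theta b_i}
\le(1+\theta b')\Big(1-\frac{3\theta b'}{1+\theta R_0/2}\Big)\le1-\theta .
\]
We used that each factor decreases in $b_i$, that $\theta R_0\le1$, and that $b'\ge1$.

Suppose next that $\tr B\le R_0$. Positive semidefinite $2\times2$ matrices satisfy
\[
\sqrt{\det(A+\theta A')}\le\sqrt{\det A}+\sqrt{\theta\tr A\,\tr A'}+\theta\tr A' .
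\]
We have $\E\tr A_n(1)\le2$ and $\E\tr A_n(U)\le2R_0$. By \eqref{eq:local},
\[
\E D_n\le1-\delta^2/512+2\sqrt{\theta R_0}+2\theta R_0\le1-\theta/2
\]
if $c_0$ is small enough. Since $D_0\ge1$, the claim follows.

\medskip\noindent\textbf{3. Iteration.} Given $Y^s$, the process after time $s$ is a model with kernel $\widetilde K$, a continuation of $\widetilde G$, and the current filter as initial law. Also, $\psi_t=\E[\psi_s|Y^t,X_t]$ for $t\ge s$. The claim therefore applies conditionally to each block of length $n$. An incomplete block costs at most a factor $2$, because $\widetilde K^j(1+\theta U)\le2(1+\theta U)$. Thus $\E D_t\le2(1-\theta/2)^{\lfloor t/n\rfloor}D_0$. Bounding the determinant in $D_0$ by the product of its diagonal entries gives \eqref{eq:contract}.\fin

\section*{Appendix D: Proof of Lemma \ref{lem:compare}}

Fix $t$. For $0\le s\le t$, let $\PP^{(s)}$ be the law that starts from $\pi$, uses $(K,G)$ up to time $s$, and uses $(\widetilde K,\widetilde G)$ afterwards. Let $\nu^{(s)}$ be its filter at time $t$. Thus $\nu^{(0)}=\nu_t$ and $\nu^{(t)}=\mu_t$. Let $\xi_s$ be the log likelihood ratio of the true step $(X_s,Y_s)$ against the approximate step, given the past. Under $\PP_\pi$ the sequence $\xi_s$ is stationary, with $\E_\pi\xi_s=\Delta$ and $\E_\pi e^{-\xi_s}\le1$.

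\medskip\noindent\textbf{1. Neighboring models.} Choose $\PP^{(s)}$ or $\PP^{(s-1)}$ according to a fair sign $B$. In this mixture, put $\varphi=\E[B|Y^s,X_s]$ and $\psi=\E[B|Y^t,X_t]$. Both models use $(\widetilde K,\widetilde G)$ after time $s$, so $\psi=\E[\varphi|Y^t,X_t]$. If $f_\pm$ are the densities of the two full histories up to time $s$, Jensen's inequality gives
\[
\E\varphi^2\le\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\Delta .
\]
Since $|\varphi|\le1$ and $X_s\sim\pi$, we get $\E[(1+U(X_s))\varphi^2]\le\omega(\Delta)^2$. Apply \eqref{eq:contract} conditionally on $Y^s$, and then the Cauchy--Schwarz inequality. This gives
\[
\E\sd(\psi|Y^t)\le4\rho^{t-s}\eta,\qquad\eta=(1+\pi(U))^{1/2}\omega(\Delta).
\]

Let $p_\pm$ be the densities of $Y^t$ under the two models, and let $v=p_+/(p_++p_-)$. Let $g_\pm$ be densities of $\nu^{(s)},\nu^{(s-1)}$. By Bayes' formula,
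\[
\sd(\psi|Y^t)=2v(1-v)\left[\int\frac{(g_+-g_-)^2}{vg_++(1-v)g_-}\right]^{1/2}\ge2v(1-v)H(\nu^{(s)},\nu^{(s-1)}).
\]
Integrating against $(p_++p_-)/2$ yields
\begin{equation}\label{eq:neighbor}
\int\min(p_+,p_-)\,H(\nu^{(s)},\nu^{(s-1)})\le8\rho^{t-s}\eta .
\end{equation}

\medskip\noindent\textbf{2. Return to the true law.} Let $\vartheta=\frac12\log(1/\rho)$, and let ${\cal A}$ be the event that $\sum_{u=s+1}^t\xi_u\le\vartheta(t-s)$ for every $0\le s<t$. We use the maximal ergodic inequality: for a nonnegative stationary sequence of mean $m$, the probability that some backward average ending at $t$ exceeds $z$ is at most $m/z$. By convexity, $x+e^{-x}-1\ge(\vartheta/4)(x-\vartheta/2)^+$. Therefore
\[
\PP_\pi({\cal A}^c)\le\frac2\vartheta\,\E_\pi(\xi_1-\vartheta/2)^+\le\frac{8\Delta}{\vartheta^2}.
\]
The restriction of $\PP_\pi$ to ${\cal A}$ is at most $e^{\vartheta(t-s)}\PP^{(s)}$ for every $s$. The triangle inequality and \eqref{eq:neighbor} now give
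\[
\E_\pi H(\mu_t,\nu_t)\le\frac{8\sqrt2\,\Delta}{\vartheta^2}+8\eta\sum_{s=1}^te^{\vartheta(t-s+1)}\rho^{t-s}.
\]
The sum is at most $C/(1-\rho)$. If $\Delta\le1$, then $\Delta\le\omega(\Delta)$ and the lemma follows. If $\Delta>1$, it is trivial.\fin

\section*{Appendix E: Proof of Theorem \ref{thm:main}}

\textbf{(a)} Put $R=32(b+2)/(1-\gamma)^2$. Lemma \ref{lem:defect} gives $n,\delta$ such that $d_n\ge2\delta$ for initial laws with $U$-moments at most $R$. From such a law, and for any sensor, the joint laws of the first $n$ steps under $K$ and $K_L$ differ in total variation by at most
\begin{equation}\label{eq:perturb}
n\Big(\frac{R+b/(1-\gamma)}{u}+\sup_{U(x)\le u}\|K(x)-K_L(x)\|\Big),\qquad u>0 .
\end{equation}
By Lemma \ref{lem:grid}, this is at most $\delta/4$ for a suitable $u$ and all large $L$. The defects of $K_L$ are then at least $\delta$, for all sensors. Lemmata \ref{lem:contract} and \ref{lem:compare} give the first bound.

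For the second bound, apply Lemma \ref{lem:contract} to $K$, with $\sigma=\pi$ and $\varphi=d\alpha/d\pi\le q$. The $\PP_\alpha$-law of $Y^t$ has density $\E_\pi[\psi_t|Y^t]$, and $d\mu_t^\alpha/d\mu_t=\psi_t/\E_\pi[\psi_t|Y^t]$. Since $H^2$ is at most the $\chi^2$ divergence,
\[
\E_\alpha H(\mu_t^\alpha,\mu_t)\le\E_\pi\sd(\psi_t|Y^t)\le Cq\rho^t .
\]
As $\PP_\alpha\le q\PP_\pi$, the two bounds imply uniform optimality.

\textbf{(b)} Take $\alpha,\beta,G$ from Lemma \ref{lem:defect}. Laws with bounded $\pi$-density are weakly dense, since $\pi$ has support $\Z$. By \eqref{eq:lip}, there are $\alpha_\pm\le q\pi$ with $d_t(\alpha_+,\alpha_-;K,G)\le1/5$ for all $t$. Let $F=F(Y^t)$ attain the distance between the two laws of $(Y^t,X_t)$. The sum of the two errors is at least
\begin{equation}\label{eq:two}
\E_{\alpha_+}[\one_F(X_t)-\nu_t(F)]-\E_{\alpha_-}[\one_F(X_t)-\nu_t(F)]\ge1-d_t(\alpha_+,\alpha_-;K,G)\ge4/5 .
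\end{equation}

For the last assertion, let the sensor report $\pm$ at time $1$ with probabilities $(2q)^{-1}(d\alpha_\pm/d\pi)(X_1)$, and $0$ otherwise. Afterwards, run $G$ regardless of this report. Given the report $\pm$, the law of $X_1$ is $\alpha_\pm$. The two reports lead to grid filters $\nu_t^\pm$ that use the same later likelihood matrices; on null events where a matrix vanishes, replace it by the identity. By Birkhoff's theorem \cite{Seneta}, a positive matrix maps the nonnegative cone into a set of finite projective diameter and strictly contracts the projective metric. Nonnegative diagonal matrices do not expand this metric. Hence $\|\nu_t^+-\nu_t^-\|\to0$, uniformly in the observations. Now \eqref{eq:two} gives $\liminf_t\E_\pi\|\mu_t-\nu_t\|\ge2/(5q)$.\fin

\section*{Appendix F: Proof of Theorem \ref{thm:center}}

The filter in question is the exact filter for $K_L$ and the sensor $\widetilde G$ that reads $\mm$ at the center of the current cell.

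\medskip\noindent\textbf{1. The case $N\le L$.} For the true model with $N=1$, the defect $d_1(\alpha,\beta;K,G)$ is continuous in $(\alpha,\beta)$. It is also positive. Indeed, $\mm$ and Gaussian convolution are both injective on laws, so equal observation laws force $\alpha K=\beta K$. By compactness the defect has a positive minimum. The kernel $K_L$ and the single reading sensor $\widetilde G$ converge uniformly in total variation, so a positive lower bound persists for them when $L$ is large. Further readings can only increase $d_1$. Lemmata \ref{lem:contract} and \ref{lem:compare} thus apply with $U=0$, with constants independent of $N$ and $L$, and with
\[
\Delta\le\Delta_L+CN/L^2\le\Delta_L+C/L\longrightarrow0 .
\]

\medskip\noindent\textbf{2. The case $N>L$.} By Jensen's inequality it suffices to prove that $\E_\pi|\widehat X_t^L-X_t|\to0$, uniformly in $t$ and $N>L$. Write the mean reading as $\bar Y_u=\mm(X_u)+\zeta_u/\sqrt N$, with $\zeta_u$ standard Gaussian. The filter is the endpoint marginal of the following weights on paths through cells of positive mass:
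\[
\pi(\Z_{j_0})\prod_{u=1}^t\bP(j_u,j_{u-1})\exp\big(-N|\bar Y_u-\mm(\boldsymbol{x}_{j_u})|^2/2\big).
\]
Fix $\eta>0$ small, and take $L$ so large that cells have diameter at most $\eta$ and volume $v\le1$. Call a cell \textit{near} at time $u$ if its center is within $\eta$ of $X_u$, and \textit{far} otherwise. Let $g=\min\{|\mm(x)-\mm(x')|^2:|x-x'|\ge\eta\}>0$. Every likelihood factor is at most $1$. For a far cell it is at most $\exp(-Ng/4+|\zeta_u|^2/2)$. For the true cell $i_u$ it is at least $\exp(-CN/L^2-|\zeta_u|^2)$.

Call $s$ \textit{good} if $\kappa(x'|x)\ge\eta$ for all $x,x'$ in the cube within $2\eta$ of $X_s,X_{s+1}$, respectively. By lower semicontinuity, the probability $p_\eta$ that a time is not good tends to zero with $\eta$. At a good time, $\bP(i_{s+1},j)\ge\eta v$ for every near cell $j$.

Classify the paths that are far at time $t$ by the last good time $s\in[1,t)$ at which they are near, putting $s=0$ if there is none. Paths in class $s$ are far at all good times in $(s,t]$. Compare them with the paths that are near at time $s$ (unrestricted, if $s=0$) and then follow the true cells. The total weight of the initial segments up to time $s$ cancels. So the posterior mass of class $s$ is at most
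\[
\exp\sum_{u=s+1}^t\Big(e_u-\frac{Ng}4\one_{\{u\text{ good}\}}\Big),\qquad
e_u=\frac{CN}{L^2}+2|\zeta_u|^2-\log\big[\eta v\,\pi(\Z_{i_u})\bP(i_u,i_{u-1})\big].
\]
The sequence $e_u$ is nonnegative and stationary. Entropies of cell indices are $O(\log L)$, so $\E_\pi e_u/N\to0$ uniformly in $N>L$. Apply the maximal ergodic inequality twice. Outside an event of probability $2p_\eta+o(1)$, every interval $(s,t]$ has at least half its times good, and the average of $e_u$ over it is at most $Ng/16$. The posterior mass of far cells is then at most $\sum_{k\ge1}e^{-kNg/16}=o(1)$. Hence $\E_\pi|\widehat X_t^L-X_t|\le\eta+Cp_\eta+o(1)$. Let $L\to\infty$ and then $\eta\to0$.\fin

\section*{Appendix G: Proof of Theorem \ref{thm:scalar}}

Assumption 1 holds, since translation is continuous in ${\cal L}_1$. If $\pi$ is not ergodic for $K^2$, there are mutually singular $K^2$-invariant laws $\alpha,\beta$ on $\Z$. Then $\{(\alpha,\beta),(\alpha K,\beta K)\}$ satisfies \eqref{eq:shy}, so $K$ is shy.

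Conversely, suppose that $\pi$ is ergodic for $K^2$ and that $K$ is shy. Lemmata \ref{lem:defect} and \ref{lem:couple} give fixed laws $\alpha,\beta$ and, for each $n$, a coupling with $|h(X_t)-h(X'_t)|\ge2w$ almost surely for $t<n$. By uniform continuity, $|X_t-X'_t|\ge c>0$. The two noises differ by less than $2w$, so $X_{t+1}-X'_{t+1}$ has the sign of $h(X_t)-h(X'_t)$. Since $h$ is monotone, $X_t-X'_t$ has the same sign at all even $t<n$. The two averages over even times thus differ by at least $c$. But $\alpha K^2,\beta K^2\ll\pi$, so by the ergodic theorem both averages converge in probability to the mean of $\pi$. This is a contradiction, and Theorem \ref{thm:main} completes the proof.\fin

\section*{Appendix H: Proof of Theorem \ref{thm:gap}}

\textbf{1. Proof of (a).} Take $U(x)=|x|$, $\gamma=\lambda$ and $b=1$. Put $R=96\tau^2$ and $n=\lceil400\tau^3\rceil$. We first show that $d_n(\alpha,\beta)\ge c/n^3$ when $\alpha(U),\beta(U)\le R$.

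Let $\Phi$ be the standard Gaussian distribution function, and define $z$ by $\Phi(-z)=1/(40n)$. Gaussian tail bounds give $\Phi(-z-1)\ge c/n^2$. In the coupling of Lemma \ref{lem:couple}, the overlap at time $t$ is $2\Phi(-\lambda|X_t-X'_t|/2)$. So $\lambda|X_t-X'_t|\le2z+2$ has probability at most $Cn^2$ times the defect. All $2n$ noises lie in $[-z,z]$ with probability at least $9/10$. If the defect were below $c/n^3$, with $c$ small, then with probability at least $4/5$ the differences $X_t-X'_t$, $1\le t\le n$, would have a common sign and magnitude at least $2$. This is impossible, because each chain satisfies
\[
\E\Big|\frac1n\sum_{t=1}^nX_t\Big|\le\frac{\tau R}n+\frac\tau{\sqrt n}<0.3 .
\]

Let $u=\lceil(\tau/\epsilon)^A\rceil$, where $A$ is a large absolute constant. Divide $[-u,u]$ into intervals of length $u^{-5}$, and add the two half lines, with reconstruction points $\pm u$. The stationary variance is at most $\tau\le u$, so $\pi_i(U)\le U+1$ on every cell, and $K_LU\le\lambda U+3$.

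Let $p,p_L$ be as in Appendix A. The quadratic $\log p$ has gradient $O(u)$ on $[-u,u]^2$, so $|\log(p/p_L)|=O(u^{-4})$ there. It follows that $\|K(x)-K_L(x)\|=O(u^{-4})$ for $|x|\le u/2$. The complement of this square has mass at most $m=4e^{-u^2/(2\tau)}$, under both $\PP_\pi$ and $\pi\otimes\pi$. Its contribution to $\Delta_L$ is at most $C\tau\sqrt m+m$, by Cauchy--Schwarz for $\log p$ and the bound $-p_L\log p_L\le1$. Thus $\Delta_L=O(u^{-4})$ and $\omega(\Delta_L)=O(u^{-3/2})$.

For $A$ large, \eqref{eq:perturb} at level $u/2$ shows that the defects of $K_L$ are also at least $c/n^3$. Lemmata \ref{lem:contract} and \ref{lem:compare} bound the expected Hellinger error by $C\tau^Cu^{-3/2}$, with $C$ independent of $A$. The quantity $\mathrm{err}_t$ is at most $2u$ times this, plus the mean quantization error $O(u^{-5})$. Both are at most $\epsilon$ for $A$ large. There are $2u^6+2$ cells.

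\medskip\noindent\textbf{2. A sensor that hides a bit.} For (b) and (c) we use only the first two coordinates. Suppose for now that their noises fill $[-w,w]$ and that they start in $[-\tau w,\tau w]$, where they then remain. Assume that for some integer $k\ge2$,
\begin{equation}\label{eq:spread}
\lambda^k\ge\tfrac12,\qquad S=\sum_{j=0}^{k-1}\lambda^jW^1_{k-j}\ \text{ has probability at most $\tfrac14$ in each interval of length }17w .
\end{equation}
Fix $r\in(0,w]$. We construct a fair sign $B$ and finite valued outputs $y_t$. At time $t=jk+i$, where $j\ge1$ and $0\le i<k$, one coordinate is the \textit{carrier} and the other is \textit{idle}. Their roles alternate with $j$. We maintain two properties:
\begin{itemize}
\item[(i)] $B$ is independent of $y^t$.
\item[(ii)] Given $y^t$, the two laws of the carrier under $B=\pm$ each lie in an interval of length $w$, and one stochastically dominates the other shifted by $8w\lambda^i$.
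\end{itemize}
By (ii), the two predicted laws of the carrier at time $t+1$ are separated by at least $8w\lambda^{i+1}-3w\ge w$. The sensor can therefore read $B$ from the carrier, using a threshold determined by $y^t$.

If $t+1$ is not a multiple of $k$, cut both predicted laws of the carrier at the same finite set of quantile levels, so that all pieces have length at most $r$. This is possible since both laws are atomless and their supports are bounded intervals. Report the index of the piece containing the carrier. The report has the same law under both signs, and restriction to matching quantiles preserves the shifted stochastic order. Thus (i) and (ii) persist.

If $t+1$ is a multiple of $k$, let $\varrho_\pm$ be the laws of the idle coordinate at time $t+1$, given $y^t$ and $B=\pm$. Its last $k$ noises are independent of this information. By \eqref{eq:spread}, $\varrho_\pm$ are atomless and give mass at most $1/2$ to intervals of length $17w$. Divide the line into consecutive bins of length $w$. There is a coupling $(q_{ll'})$ of the two bin distributions supported on $|l-l'|\ge9$. Indeed, by the weighted marriage theorem, it suffices that $\varrho_+(I)+\varrho_-(I')\le1$ for all nonempty sets of bins $I,I'$ with no allowed pair; and each of two such sets lies within $17$ consecutive bins.

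Divide bin $l$ into intervals of $\varrho_+$-masses $q_{ll'}$. Separately, divide bin $l'$ into intervals of $\varrho_-$-masses $q_{ll'}$. The sensor reads $B$, locates the idle coordinate in the subdivision for $\varrho_B$, and reports $(l,l')$. This report has probability $q_{ll'}$ under both signs. The idle coordinate becomes the carrier. It lies in a bin $J_B$, where $J_+,J_-$ are determined by the report and are at distance at least $8w$. Again (i) and (ii) hold.

To start, keep the sensor silent before time $k$, and let $B$ indicate whether $X_k^1$ exceeds its median. Each conditional law of $X_k^1$ is at most twice its unconditional law, so the preceding step applies at time $k$. Extend all rules to states outside the relevant supports by assigning any feasible output, using the same coordinates.

\medskip\noindent\textbf{3. Information that the grid cannot see.} Let $K_1$ be the kernel of one coordinate. The cell laws $\pi_i$ of a product grid are products of one dimensional cell laws. Suppose that for some $\epsilon_0>0$, on both axes,
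\begin{equation}\label{eq:span}
\dist_{{\cal L}_1}\big(\varrho K_1^2,\ \mathrm{span}\{\text{one dimensional cell laws}\}\big)\ge2\epsilon_0
\end{equation}
for every law $\varrho$ on a subinterval of $[-\tau w,\tau w]$ of length $r$.

At each time $jk+1$, $j\ge2$, the sensor emits an additional sign $z_j$. The coordinate now idle was the carrier at time $jk-1$, and its last two noises have not affected any output. Given $B=+$ and all outputs up to time $jk$, its law is thus of the form $\varrho K_1^2$ in \eqref{eq:span}. By Hahn--Banach, there is a function $f$ with $|f|\le1/2$ that has mean zero under every one dimensional cell law of this axis, and mean at least $\epsilon_0$ under $\varrho K_1^2$. Draw $z_j$ with mean $f(\text{idle coordinate})$ if the carrier reads $+$, and with mean zero otherwise. The rules for $y$ ignore these signs.

At these times $y_t$ depends only on the carrier and on $y^{t-1}$. Under each product cell law, $z_j$ is therefore a fair sign independent of $y_t$. It multiplies $\bL_t$ by $1/2$, whatever its value and whatever $f$ is. \textit{Every grid estimator is thus a function of $y^t$ alone.}

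On the other hand, the conditional mean of $z_j$ given the past is at least $\epsilon_0$ if $B=+$, and zero if $B=-$. After $m$ signs, let $\widehat B$ indicate whether their average exceeds $\epsilon_0/2$. Azuma's inequality gives $\PP(\widehat B\ne B)\le e^{-cm\epsilon_0^2}$.

Consider the carrier at time $t=(m+2)k$. Its grid estimate is at distance at least $4w$ from one of $J_+,J_-$. By (i), it is at distance at least $4w$ from $J_{\widehat B}$ with probability at least $1/2-\PP(\widehat B\ne B)$. By Jensen's inequality, the mean distance of the optimal estimate from $J_{\widehat B}$ is at most that of the carrier itself. Hence
\begin{equation}\label{eq:lower}
\mathrm{err}_t\ge4w\big(\tfrac12-\PP(\widehat B\ne B)\big)-\E\dist(\text{carrier},J_{\widehat B}).
\end{equation}

\medskip\noindent\textbf{4. Proof of (c).} Take $w=r=1$. By the central limit theorem, some sum of $k\ge2$ noises has mass at most $1/4$ in every interval of length $19$. For large $\tau$ it differs from $S$ by at most $1$, and \eqref{eq:spread} holds.

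The laws $\varrho K_1^2$ in \eqref{eq:span} form a compact set in total variation. Each has a continuous density supported in an interval of length $5<2\tau$. The stationary density is continuous and positive on $(-\tau,\tau)$. A combination of cell laws with continuous density must therefore be a multiple of the stationary law. The compact set is thus disjoint from the finite dimensional span, and \eqref{eq:span} holds for some $\epsilon_0>0$. Let $m\to\infty$ in \eqref{eq:lower}; the last term vanishes because the state is bounded. Shyness follows from Theorem \ref{thm:main}(a).

\medskip\noindent\textbf{5. Proof of (b).} Let $w=c_1\sqrt\tau$ and $k=\lfloor\tau/2\rfloor$. Form an auxiliary signal by conditioning the first two noise coordinates to $[-w,w]$, and their initial values to $[-\tau w,\tau w]$. Before truncation, $S$ is Gaussian with variance at least $k/4$. Hence \eqref{eq:spread} holds if $c_1$ is a small absolute constant and $\tau$ is large. We build the sensor for the auxiliary signal, but use the cell laws of the \textit{Gaussian} signal in \eqref{eq:span}.

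Each $\varrho K_1^2$ is within $C(r+e^{-w^2/2})$ of a Gaussian density $g$ with variance $1+\lambda^2$. Some grid interval contains an interval $J$ of length $2/L$ lying within distance $1$ of the mean of $g$. On $J$ we have $g\ge c$, and any element of the span is either nonpositive or of the form $ge^Q$. Here $Q$ is quadratic, with
\[
Q''=\frac1{1+\lambda^2}-(1-\lambda^2)\ge\frac14 .
\]
Thus $|Q|\ge c/L^2$ on at least half of $J$, and $g$ is at distance at least $c/L^3$ from the span. If $L\le e^{c_1^2\tau/24}$ and $r$ is small enough, \eqref{eq:span} holds with $\epsilon_0=c/L^3$.

Take $m=\lceil\tau/\epsilon_0^2\rceil$, so that $t\le C\tau^2L^6$. Up to time $t$, the Gaussian and auxiliary laws differ in total variation by at most $Cte^{-w^2/2}\le e^{-c\tau}$. The probabilities leading to \eqref{eq:lower} therefore change by at most $e^{-c\tau}$. In particular, the Gaussian carrier lies outside $J_{\widehat B}$ with probability at most $2e^{-c\tau}$. Its distance from $J_{\widehat B}$ has ${\cal L}_2$ norm $O(\tau w)$, so its mean distance tends to zero by Cauchy--Schwarz. Hence $\mathrm{err}_t\ge w$ for large $\tau$.\fin

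\section*{Appendix I: Proof of Theorem \ref{thm:plane}}

\textbf{(a)} We have $K(x)\perp K(x')$ exactly when $|x^1-x'^1|\ge4a$. If $K$ is shy, Lemmata \ref{lem:defect} and \ref{lem:couple}, at time $1$, couple two copies of $W^1_1$ at distance at least $4a$. If $4a>\ell$, this is impossible, since some interval shorter than $4a$ has probability greater than $1/2$. If $4a\le\ell$, shifting the quantile level by $1/2$ modulo $1$ gives such a coupling. Then ${\cal S}=\{(\delta_x,\delta_{x'}):|x^1-x'^1|\ge4a\}$ satisfies \eqref{eq:shy}.

\textbf{(b)} Fix $L$ with $a+3/L<1/4$. For fixed $t$, martingale convergence under each model, together with absolute continuity, shows that both filters converge as $N\to\infty$ to their versions for noiseless observation of $\mm(X_s)$. It suffices to treat these versions.

Let $x^*=x\pm1$ denote the other point of $[-1,1)$ congruent to $x$ modulo $1$. At time $1$, the observation leaves the two candidates $X_1^1$ and $(X_1^1)^*$. They are equally likely under both models, because $X_1^2$ modulo $1$ is uniform and independent of $X_1^1$. Under either model, $X_s^2$ lies within less than $1/4$ of $X_{s-1}^1/2$. The two candidates for $X_s^1$ require values of $X_s^2$ that differ by $1/2$ modulo $1$. So each initial candidate has exactly one continuation. The two continuations are the true path and the path
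\[
\big((X_s^1)^*,\ \tfrac12(X_{s-1}^1)^*+W_s^2\big),\qquad s\ge2 .
\]
They are related by a piecewise translation and have equal true likelihoods. The optimal estimate of $X_t^1$ is therefore the midpoint of the two candidates.

Let $\kappa_L(v|x)$ be the $K_L$-density of the second coordinate, given the previous first coordinate $x$. The grid model's log odds between the two paths are
\[
\sum_{s=2}^t\log\frac{\kappa_L\big(\tfrac12X_{s-1}^1+W_s^2\,\big|\,X_{s-1}^1\big)}{\kappa_L\big(\tfrac12(X_{s-1}^1)^*+W_s^2\,\big|\,(X_{s-1}^1)^*\big)} .
\]
The terms are almost surely finite, independent and identically distributed. On each pair of grid intervals, $\kappa_L$ is a constant multiple of the stationary density of $X_s^2$. This density is constant near $0$ and strictly decreasing near $1/2$. Considering $X_{s-1}^1$ near $1$ and $W_s^2$ near $0$ shows that the terms are not almost surely constant. The absolute value of a nondegenerate random walk tends to infinity in probability. So the grid estimate of $X_t^1$ approaches the center of an interval containing one of the two candidates, which is at distance at least $1/2-1/L$ from their midpoint.

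\textbf{(c)} The first assertion follows from (a) and Theorem \ref{thm:main}. For infinitely many $L$, the fractional part of $(a+1/2)L$ lies in $(0,1/2]$. Fix a large such $L$. Grid lines are at $-1+2l/L$ and centers are at $-1+(2j+1)/L$. Hence there is a center $x$ for which a grid line lies in $[x/2+a,\ x/2+a+1/(2L))$. From the right end of the cell of $x$, the true signal can move above this line, whereas from $x$ itself it cannot. So some cell transition of positive true probability is forbidden by the Markovian matrix. Almost surely it occurs at some time $t\ge2$.

Call two cells \textit{remote} if the first coordinates of their centers differ by more than $(4a+1)/2$, a number strictly between $4a$ and $1$. For large $L$, every cell has a remote cell. Also, the Markovian matrix gives zero probability to reaching the true cell $i_t$ from any cell remote from $i_{t-1}$.

Let the sensor report the true cell with probability $1-\theta$, and a uniformly chosen remote cell otherwise. The likelihood of a report is positive exactly on the reported cell and the cells remote from it. Suppose that all reports up to time $t$ are correct. After the forbidden transition, the Markovian filter is supported on cells remote from the true one, and by induction it remains so. Its normalization stays positive, since every first coordinate can be reached from every cell. The optimal filter gives the reported cell mean probability $1-\theta$. Taking $t$ large and then $\theta$ small makes the expected distance arbitrarily close to $1$.\fin

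\end{document}
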